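\documentclass{article}
\usepackage{amsmath, amssymb, amsfonts}

\def\la{\langle}
\def\ra{\rangle}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}

\newenvironment{proof}{{\noindent \textbf{Proof:}}}{\hfill\rule{2mm}{2mm}\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Iteration Bound for a Subgradient Method in Free Material Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free material design leads to problems that are often too large for second-order
methods. Ko\v{c}vara, Nesterov and Xia solve a saddle-point form of the problem by
dual averaging, and bound the duality gap after $t$ iterations by an explicit
quantity of order $t^{-1/2}$. We give a short proof of this bound that uses no
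earlier convergence result. Each iterate minimizes the slack in the estimate to be
proved, and one completed square shows that the slack stays nonnegative. The
mechanical data are handled by bounding the norm of a positive semidefinite matrix
by its trace. Simple averages, weighted averages and all weights in between are
treated at once, and the constant $0.37$ in the bound improves to $0.27$. Two
examples in the appendix show that one parameter value and one secondary estimate
of the original analysis need the corrections made here.
\end{abstract}

\textbf{keywords}
free material optimization, primal-dual subgradient method, dual averaging,
saddle-point, duality gap, complexity.

\textbf{AMS}
90C25, 90C47, 90C06, 90C90

\section{Introduction}

In \textit{Free Material Optimization (FMO)}, the design variable is the elasticity
tensor at each point of a body. The model goes back to \cite{BGHPT94, Ringertz}.
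After discretization into $m$ finite elements, a design consists of symmetric
$k\times k$ matrices $E_1,\dots,E_m$, which we regard as the blocks of a block
diagonal matrix $E$. Its \textit{cost} is $\tr E$ and its \textit{stiffness matrix} is
$$
A(E) \defeq \sum_{i=1}^m \sum_{q=1}^{nig} B_{i,q}^T E_i B_{i,q} .
$$
Here $nig$ counts the integration points of an element, and the matrices
$B_{i,q}\in\mathbb{R}^{k\times N}$ are given. We stack them into one matrix $B$,
with spectral norm $\|B\|_2$. The admissible designs form the set
$$
Q \defeq \left\{ E \colon E_i \succeq rI_k, \;
\rho_l^{(i)} \leq \tr E_i \leq \rho_u^{(i)}, \; i=1,\dots,m \right\},
$$
where $r>0$. Put $\rho_u \defeq \max_i \rho_u^{(i)}$. To exclude trivial problems, we
assume $Q\neq\emptyset$, $\rho_u>kr$ and $B\neq 0$. Given loads $f=(f_1,\dots,f_L)$ and
a compliance bound $\gamma>0$, the \textit{minimum-cost problem} is
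\begin{equation} \label{FMO}
\min_{E\in Q} \left\{ \tr E \colon \la A(E)^{-1}f_j, f_j\ra \leq \gamma, \;
j=1,\dots,L \right\}.
\end{equation}

Zowe et al.~\cite{ZKB97} and Ben-Tal et al.~\cite{BKNZ99} treat multiple-load FMO by
second-order methods. Ko\v{c}vara, Nesterov and Xia~\cite{KNX16} rewrite \eqref{FMO}
as a saddle-point problem with dual vectors of length at most $\eta$, and apply
Nesterov's dual averaging~\cite{Nes09} to it. Their main result
\cite[Theorem~1 and the first bound of Theorem~2]{KNX16} is that, for simple and for
weighted dual averages with suitable parameters, the duality gap after iteration $t$
is at most
\begin{equation} \label{target}
\frac{0.37+\sqrt{2t+1}}{t+1}
\left[ L_E \sqrt{m}\,(\rho_u-kr) + L_x \sqrt{L}\,\eta \right],
\end{equation}
where
$$
L_E \defeq \sqrt{mk+\frac{\gamma}{r}L^2\|B\|_2^2\eta^2}, \qquad
L_x \defeq 2\|f\|_2+2\sqrt{\gamma L(\rho_u-kr+r)}\,\|B\|_2 .
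$$
Their proof estimates the subgradients element by element, introduces three auxiliary
gap functions, and handles the two variants separately. The convergence itself is
taken from \cite[Theorems~3 and~6, Lemma~3, and (4.6)]{Nes09}. That theory rests on a
smoothed support function of the feasible set, the Lipschitz continuity of its
gradient, and its comparison with the unsmoothed function.

Dual averaging has other analyses. McMahan~\cite{McM17} decomposes the regret into
stability terms and then bounds each of them. Orabona~\cite[Lemma~7.1]{Ora} gives such
a decomposition as an equality. Fang et al.~\cite{FHPF} adapt the proof for mirror
descent. Nesterov and Shikhman~\cite{NS15} analyze related methods by maintaining a
relaxed estimate sequence. Moshtaghifar et al.~\cite[Lemma~B.1]{MRVS} use a Euclidean
form of the standard estimate that also controls the iterates. These analyses allow
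general step sizes and leave a sum of error terms, to be evaluated for each choice of
weights.

In this paper, we prove \eqref{target} directly. Three observations make the proof
short.
\begin{enumerate}
\item The step-size recursion of the method supplies, at each step, exactly the
constant that completes a square. The estimate we want is therefore its own induction
hypothesis (Lemma~\ref{lm:slack}). No support function, conjugate, regret
decomposition or sum of error terms appears.
\item The gradient in $E$ is the identity minus a positive semidefinite matrix, so a
single trace replaces the element-by-element estimates (Lemma~\ref{lm:data}).
\item The weights matter only through one two-sided inequality. Simple and weighted
averages are its two extreme cases, so one argument covers both
(Theorem~\ref{thm:main}).
\end{enumerate}
The tools themselves are classical. Quadratic growth at a minimizer followed by
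completing a square is the basic step of estimate-sequence and regularized-leader
arguments \cite{NS15, McM17, Ora}, which are the closest to ours. The inequality of
Lemma~\ref{lm:slack} can also be deduced from \cite[Lemma~B.1]{MRVS}, and the passage
from linearizations to the duality gap is as in \cite{Nes09}. Our contribution is the
shorter route to \eqref{target}, which relies on none of these results.

Two points in \cite{KNX16} need correction; we refer throughout to the arXiv version.
The step parameter displayed for simple averages has two weights inverted. Also, the
second bound of Theorem~2 there, which depends on a saddle-point, is false for the
full duality gap. We prove it, with the same constants, for a restricted gap.

Section~\ref{S:saddle} recalls the saddle-point problem and Section~\ref{S:algo} the
method. Section~\ref{S:bound} contains the proofs. The Appendix shows that both
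corrections are necessary.

\section{Saddle-Point Formulation} \label{S:saddle}

For $E\in Q$, define the seminorm $|v|_E \defeq \la A(E)v,v\ra^{1/2}$ on
$\mathbb{R}^N$. Fix $\eta>0$, and let $X$ be the set of $x=(x_1,\dots,x_L)$ with
$x_j\in\mathbb{R}^N$ and $\|x_j\|_2\leq\eta$. The problem studied in \cite{KNX16} is
$$
\min_{E\in Q}\,\max_{x\in X}\, F(E,x), \qquad
F(E,x) \defeq \tr E + 2\sum_{j=1}^L \big( \la f_j,x_j\ra-\sqrt{\gamma}\,|x_j|_E \big).
$$
The set $Z\defeq Q\times X$ is convex and compact. The function $F$ is convex in $E$,
because the square root is concave, and concave in $x$, because a seminorm is convex.

Given $(E,x)\in Z$, let $y_j=x_j/|x_j|_E$ if $|x_j|_E>0$. Otherwise let $y_j$ be any
vector with $|y_j|_E\leq 1$. In the latter case $Bx_j=0$, since every $E_i$ is positive
definite, and so $|x_j|_{E'}=0$ for all $E'\in Q$. In both cases
$Bx_j=|x_j|_E\,By_j$. Hence the block diagonal matrix $H$ with blocks
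$$
H_i \defeq \sqrt{\gamma}\sum_{j=1}^L\sum_{q=1}^{nig} (B_{i,q}x_j)(B_{i,q}y_j)^T
$$
is positive semidefinite. The subgradients used in \cite{KNX16} are
$$
g_E = I-H, \qquad g_{x_j} = 2f_j-2\sqrt{\gamma}\,A(E)y_j \quad (j=1,\dots,L).
$$
Indeed, $g_E$ is the gradient of $F(\cdot,x)$ at $E$. The vector $g_x$ is a
supergradient of $F(E,\cdot)$ at $x$, because $\la A(E)y_j,v\ra\leq|v|_E$ for all $v$
by the Cauchy--Schwarz inequality, with equality at $v=x_j$. Write $z=(E,x)$ and
$g(z)=(g_E,-g_x)$. The sum of the two subgradient inequalities is
\begin{equation} \label{subgrad}
F(E,x')-F(E',x) \leq \la g(z), z-z'\ra \qquad \text{for all } z'=(E',x')\in Z .
\end{equation}

\section{The Algorithm} \label{S:algo}

The method has two parameters, $0<\tau<1$ and $\sigma>0$. The first defines a
Euclidean norm and its dual:
$$
\|(E,x)\|^2 \defeq \tau\|E\|_F^2+(1-\tau)\|x\|_2^2, \qquad
\|g\|_*^2 \defeq \frac{\|g_E\|_F^2}{\tau}+\frac{\|g_x\|_2^2}{1-\tau}.
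$$
The prox-function is $d(z)\defeq\frac12\|z-c\|^2$, where $c\defeq(rI,0)$. The second
parameter scales the step sequence:
$$
\beta_t=\sigma\hat\beta_t, \qquad \hat\beta_0=\hat\beta_1=1, \qquad
\hat\beta_{t+1}=\hat\beta_t+1/\hat\beta_t \quad (t\geq1).
$$
As in the results of \cite{Nes09} invoked in \cite{KNX16}, the method starts at the
minimizer of $d$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l} \hline
Initialization: $s_0=0$ and $z_0=\arg\min_{z\in Z} d(z)$. \\ \hline
Iteration $t=0,1,\dots$ \\
1. Evaluate $g_t=g(z_t)$ at $z_t=(E^{(t)},x^{(t)})$. \\
2. Pick a weight $\alpha_t>0$ and put $s_{t+1}=s_t+\alpha_t g_t$. \\
3. Put $z_{t+1}=\arg\min_{z\in Z}\{\la s_{t+1},z\ra+\beta_{t+1}d(z)\}$. \\ \hline
Output: $(\hat E^{(t+1)},\hat x^{(t+1)})=S_t^{-1}\sum_{l=0}^t\alpha_l z_l$, where
$S_t\defeq\sum_{l=0}^t\alpha_l$. \\ \hline
\end{tabular}
\end{center}

Step~3 splits into the subproblems for $E$ and for $x$ that are solved in closed form
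in \cite[\S5]{KNX16}. The two variants are:
\begin{enumerate}
\item \textit{Simple Dual Averages}, with $\alpha_t=1$.
\item \textit{Weighted Dual Averages}, with $\alpha_t=1/\|g_t\|_*$. If $g_t=0$, then
$z_t$ is a saddle-point by \eqref{subgrad}, and the method stops.
\end{enumerate}

\section{Complexity of the Algorithm} \label{S:bound}

In this part, we first prove \eqref{target} and then turn to the bound that depends on
a saddle-point.

\subsection{Iteration Bounds}

We begin with the data. Define
$$
R_E \defeq \Big(\sum_{i=1}^m(\rho_u^{(i)}-kr)^2\Big)^{1/2} \leq \sqrt m\,(\rho_u-kr),
\qquad R_x \defeq \sqrt L\,\eta .
$$
Clearly $\|x\|_2\leq R_x$ on $X$.

\begin{lemma} \label{lm:data}
At every $(E,x)\in Z$,
$$
\|E-rI\|_F\leq R_E, \qquad
\|g_E\|_F^2\leq mk+\frac{\gamma}{r}L\|B\|_2^2\|x\|_2^2\leq L_E^2, \qquad
\|g_x\|_2\leq L_x .
$$
\end{lemma}
\begin{proof}
Every $P\succeq0$ satisfies $\lambda_{\max}(P)\leq\|P\|_F\leq\tr P$. The choice
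$P=E_i-rI_k$ gives the first bound, and also
$$
rB^TB \preceq A(E) \preceq (\rho_u-kr+r)B^TB .
$$
Since $|y_j|_E\leq1$, it follows that
$$
\|By_j\|_2^2\leq 1/r, \qquad
\|A(E)y_j\|_2^2\leq\lambda_{\max}(A(E))\leq(\rho_u-kr+r)\|B\|_2^2 .
$$
The latter gives $\|g_x\|_2\leq L_x$ by the triangle inequality. The former gives
$$
\tr H=\sqrt\gamma\sum_{j=1}^L\la Bx_j,By_j\ra
\leq\sqrt{\gamma L/r}\,\|B\|_2\|x\|_2 .
$$
Finally, the choice $P=H$ shows
$\|g_E\|_F^2=mk-2\tr H+\|H\|_F^2\leq mk+(\tr H)^2$.
\end{proof}

Next, for a number $R>0$, define the \textit{slack}
$$
\Phi_t(z) \defeq \frac{\beta_t}{2}\left(R^2+\|z-c\|^2\right)
-\sum_{l<t}\alpha_l\la g_l,z_l-z\ra \qquad (t\geq1),
$$
and let $\Phi_0(z)\defeq\frac{\beta_0}{2}\|z-c\|^2$. Up to an additive constant,
$\Phi_t(z)$ equals $\la s_t,z\ra+\beta_td(z)$. Thus $z_t$ minimizes $\Phi_t$ over $Z$.

\begin{lemma} \label{lm:slack}
If $\alpha_t\|g_t\|_*\leq\sigma R$ for all $t$, then
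$\Phi_t(z)\geq\frac{\beta_t}{2}\|z-z_t\|^2$ for all $t\geq0$ and $z\in Z$.
\end{lemma}
\begin{proof}
Suppose that $\Phi_t\geq0$ on $Z$, as is true for $t=0$. Expand the quadratic $\Phi_t$
about its minimizer $z_t$. The constant term and the linear term are both nonnegative
on $Z$, so $\Phi_t(z)\geq\frac{\beta_t}{2}\|z-z_t\|^2$. Now $\beta_1=\beta_0=\sigma$,
and $\beta_{t+1}-\beta_t=\sigma^2/\beta_t$ for $t\geq1$. In either case,
\begin{align*}
\Phi_{t+1}(z)
&\geq \Phi_t(z)-\alpha_t\la g_t,z_t-z\ra+\frac{(\sigma R)^2}{2\beta_t} \\
&\geq \frac{\beta_t}{2}\|z-z_t\|^2-\sigma R\|z-z_t\|+\frac{(\sigma R)^2}{2\beta_t}
\;=\; \frac{\big(\beta_t\|z-z_t\|-\sigma R\big)^2}{2\beta_t}.
\end{align*}
Hence $\Phi_{t+1}\geq0$ on $Z$, and the induction continues.
\end{proof}

\begin{theorem} \label{thm:main}
Let
$$
\tau=\frac{L_ER_x}{L_ER_x+L_xR_E}, \qquad
R=\sqrt{\tau R_E^2+(1-\tau)R_x^2}, \qquad
G=\sqrt{\frac{L_E^2}{\tau}+\frac{L_x^2}{1-\tau}} .
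$$
Use {\em Simple Dual Averages} with $\sigma=G/R$, or {\em Weighted Dual Averages} with
$\sigma=1/R$, or more generally any $\sigma$ and weights such that
\begin{equation} \label{weights}
\alpha_l\|g_l\|_* \leq \sigma R \leq \alpha_l G \qquad (l\geq0).
\end{equation}
Then, for every $t\geq0$,
$$
0 \leq \max_{x\in X}F(\hat E^{(t+1)},x)-\min_{E\in Q}F(E,\hat x^{(t+1)})
\leq \frac{0.27+\sqrt{2t+1}}{t+1}\,\big(L_ER_E+L_xR_x\big).
$$
In particular, the duality gap is at most \eqref{target}.
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:data}, $\|z-c\|\leq R$ and $\|g(z)\|_*\leq G$ on $Z$. So both variants
satisfy \eqref{weights}. Since $\tau R_E/L_E=(1-\tau)R_x/L_x$, the equality case of the
Cauchy--Schwarz inequality gives $RG=L_ER_E+L_xR_x$.

Let $z=(E,x)\in Z$. Jensen's inequality, \eqref{subgrad} and $\Phi_{t+1}(z)\geq0$ yield
\begin{equation} \label{average}
S_t\left[F(\hat E^{(t+1)},x)-F(E,\hat x^{(t+1)})\right]
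\leq \sum_{l=0}^t\alpha_l\la g_l,z_l-z\ra
\leq \frac{\beta_{t+1}}{2}\left(R^2+\|z-c\|^2\right).
\end{equation}
The right side is at most $\sigma\hat\beta_{t+1}R^2$, and $S_t\geq(t+1)\sigma R/G$ by
\eqref{weights}. Therefore the gap is at most $\hat\beta_{t+1}RG/(t+1)$. It is
nonnegative because the bracket vanishes when $z$ is the output.

It remains to check that $(\hat\beta_{t+1}-0.27)^2\leq2t+1$. This holds for
$\hat\beta_1=1$ and $\hat\beta_2=2$. It follows for larger $t$ because, for $b\geq2$,
$$
\Big(b+\frac1b-0.27\Big)^2-(b-0.27)^2 = 2-\frac{0.54\,b-1}{b^2} \leq 2 .
$$
\end{proof}

The proof of \eqref{target} is now complete. In the notation of \cite{KNX16},
$D_E=R_E^2/2$ and $D_x=R_x^2/2$. Thus our $\tau$, and our $\sigma$ for weighted
averages, are the values chosen there. For simple averages, the proof in \cite{KNX16}
displays
\begin{equation} \label{printed}
\sigma=\sqrt{\tau L_E^2+(1-\tau)L_x^2}\,\big/R ,
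\end{equation}
whereas the dual norm of that paper leads to $G/R$. The Appendix shows that
\eqref{target} can fail with the value \eqref{printed}.

\subsection{A Bound in Terms of a Saddle-Point}

The right side below is the second bound of \cite[Theorem~2]{KNX16}, and the parameters
are those used there to derive it. That derivation takes the inequality
$d(z)\leq2(3+\sqrt2)d^*$ to hold on all of $Z$, but establishes it only at the iterates.
We make it a condition on the comparison point. When it does hold on all of $Z$, the
theorem bounds the full gap. The idea of first confining the iterates is from
\cite{Nes09, KNX16}.

\begin{theorem} \label{thm:local}
Let $\tau=\frac12$, and let $z^*$ be a saddle-point of $F$ on $Z$ with
$d^*\defeq d(z^*)>0$. Use {\em Weighted Dual Averages} with $\sigma=1/(2\sqrt{d^*})$.
Then, for all $t\geq0$ and all $(E,x)\in Z$ with $d(E,x)\leq2(3+\sqrt2)d^*$,
\begin{equation} \label{local}
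F(\hat E^{(t+1)},x)-F(E,\hat x^{(t+1)})
\leq \frac{(4\sqrt2+2)\hat\beta_{t+1}\sqrt{d^*}}{t+1}\,K ,
\end{equation}
where $K\defeq\big[mk+8(3+\sqrt2)\frac{\gamma}{r}L\|B\|_2^2d^*+L_x^2\big]^{1/2}$.
\end{theorem}
\begin{proof}
Lemma~\ref{lm:slack}, and hence \eqref{average}, holds with $R=1/\sigma=2\sqrt{d^*}$.
As $z^*$ is a saddle-point, \eqref{subgrad} gives $\la g_l,z_l-z^*\ra\geq0$ for all $l$.
Consequently,
$$
\|z^*-z_l\|^2 \leq 2\Phi_l(z^*)/\beta_l \leq R^2+\|z^*-c\|^2 = 6d^* .
$$
So $\|z_l-c\|\leq(\sqrt6+\sqrt2)\sqrt{d^*}<4\sqrt{d^*}$, and
$\|x^{(l)}\|_2^2<32d^*<8(3+\sqrt2)d^*$. Lemma~\ref{lm:data} now gives
$\|g_l\|_*\leq\sqrt2K$, whence $S_t\geq(t+1)/(\sqrt2K)$. For the points in question,
the right side of \eqref{average} is at most $(4+\sqrt2)\hat\beta_{t+1}\sqrt{d^*}$.
Dividing by $S_t$ gives \eqref{local}.
\end{proof}

\section*{Appendix: Two Examples}

Nothing above depends on this part. In both examples,
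$$
m=L=N=nig=1, \quad k=3, \quad B=(1,0,0)^T, \quad \gamma=r=1, \quad \rho_l^{(1)}=3 .
$$
If $e$ denotes the upper left entry of $E$, then
$F(E,x)=\tr E+2fx-2\sqrt e\,|x|$.

\paragraph{The restriction in Theorem~\ref{thm:local} cannot be dropped.}
Take $f=2$, $\rho_u=7$ and $\eta\geq2$. The pair $E^*=\diag(4,1,1)$, $x^*=2$ is a
saddle-point, because on $Z$
$$
F(E^*,x)=6+4x-4|x| \;\leq\; 6 \;\leq\; 6+(\sqrt e-2)^2 \;\leq\; F(E,x^*).
$$
The right side of \eqref{local} is therefore independent of $\eta$. But for any
parameters, the output at $t=0$ is $(I,0)$, and its full duality gap is
$$
\max_{|x|\leq\eta}\,(3+4x-2|x|)-3=2\eta .
$$
This exceeds the right side of \eqref{local} when $\eta$ is large.

\paragraph{The value \eqref{printed} does not give \eqref{target}.}
Take $f=1/\sqrt2$, $\eta=1$ and $\rho_u=3+\epsilon$, where $0<\epsilon\leq1$. Use simple
averages with $\tau$ from Theorem~\ref{thm:main} and $\sigma$ from \eqref{printed}, and
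choose $y=1$ at $z_0=(I,0)$. Here
$$
R_E=\epsilon, \qquad R_x=1, \qquad L_E=2, \qquad L_x=2f+2\sqrt{1+\epsilon}.
$$
As $\epsilon\to0$, the quantities $1-\tau$ and $R^2$ are of order $\epsilon$, and $\sigma$
is of order $\epsilon^{-1/2}$. Thus $\beta_l(1-\tau)\to0$ for each fixed $l$. Also
$E^{(l)}\to I$.

The iterate $x^{(l)}$ is the projection of $-s_l^x/(\beta_l(1-\tau))$ onto $[-1,1]$,
where $s_l^x$ is the $x$-component of $s_l$. Define
$$
v_1=f-1, \qquad v_{l+1}=v_l+f-\sign v_l .
$$
By induction, $v_l\in[f-1,f+1]$ and $v_l\in lf+\mathbb{Z}$. In particular $v_l\neq0$, as
$f$ is irrational. A second induction then shows that $-s_l^x\to2v_l$ and
$x^{(l)}\to\sign v_l$ for each $l\geq1$. Hence
$$
\lim_{\epsilon\to0}\hat x^{(t+1)}=\frac{tf+v_1-v_{t+1}}{t+1},
$$
which tends to $f$ as $t\to\infty$. The duality gap is at least
$$
F(\hat E^{(t+1)},0)-F(I,\hat x^{(t+1)}) \geq 2(1-f)\,\hat x^{(t+1)},
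$$
and $2(1-f)f=\sqrt2-1>0.4$. So for every large $t$, the gap exceeds $0.4$ once $\epsilon$
is small enough. On the other hand, \eqref{target} tends to $0$ as $t\to\infty$,
uniformly in $\epsilon$.

\begin{thebibliography}{10}

\bibitem{BKNZ99}
A.~Ben-Tal, M.~Ko\v{c}vara, A.~Nemirovski, and J.~Zowe.
\newblock Free material design via semidefinite programming: the multiload case with
contact conditions.
\newblock {\em SIAM J. Optim.}, 9(4):813--832, 1999.

\bibitem{BGHPT94}
M.~P. Bends{\o}e, J.~M. Guedes, R.~B. Haber, P.~Pedersen, and J.~E. Taylor.
\newblock An analytical model to predict optimal material properties in the context of
optimal structural design.
\newblock {\em Trans. ASME J. Appl. Mech.}, 61(4):930--937, 1994.

\bibitem{FHPF}
H.~Fang, N.~J.~A. Harvey, V.~S. Portella, and M.~P. Friedlander.
\newblock Online mirror descent and dual averaging: keeping pace in the dynamic case.
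\newblock arXiv:2006.02585.

\bibitem{KNX16}
M.~Ko\v{c}vara, Yu.~Nesterov, and Y.~Xia.
\newblock A subgradient method for free material design.
\newblock {\em SIAM J. Optim.}, 26(4):2314--2354, 2016. arXiv:1607.00549.

\bibitem{McM17}
H.~B. McMahan.
\newblock A survey of algorithms and analysis for adaptive online learning.
\newblock {\em J. Mach. Learn. Res.}, 18, 2017. arXiv:1403.3465.

\bibitem{MRVS}
M.~Moshtaghifar, A.~Rodomanov, D.~Vankov, and S.~U. Stich.
\newblock DADA: dual averaging with distance adaptation.
\newblock arXiv:2501.10258.

\bibitem{Nes09}
Yu.~Nesterov.
\newblock Primal-dual subgradient methods for convex problems.
\newblock {\em Math. Program.}, 120(1):221--259, 2009.

\bibitem{NS15}
Yu.~Nesterov and V.~Shikhman.
\newblock Quasi-monotone subgradient methods for nonsmooth convex minimization.
\newblock {\em J. Optim. Theory Appl.}, 165(3):917--940, 2015.

\bibitem{Ora}
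F.~Orabona.
\newblock Online learning: a modern introduction using convex optimization.
\newblock arXiv:1912.13213.

\bibitem{Ringertz}
U.~T. Ringertz.
\newblock On finding the optimal distribution of material properties.
\newblock {\em Structural Optimization}, 5(4):265--267, 1993.

\bibitem{ZKB97}
J.~Zowe, M.~Ko\v{c}vara, and M.~P. Bends{\o}e.
\newblock Free material optimization via mathematical programming.
\newblock {\em Math. Program.}, 79:445--466, 1997.

\end{thebibliography}

\end{document}
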